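# No Insertion Order Asymptotically Beats the Random One: The Double Description Method for Uniform Data on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Double Description Method (dually, the Beneath-Beyond Algorithm) finds the vertices of a polyhedron in $\mathbb R^n$ by inserting its $m$ restrictions one at a time. Let the restriction vectors be independent and uniform on the unit sphere. Borgwardt showed that under a random insertion order, as $m\to\infty$, the method generates on average $n$ times as many vertices as the final polyhedron has. We ask how much of this overproduction a better order can avoid.

In high dimension only a vanishing share can be avoided. For every $\varepsilon>0$ and every sufficiently large fixed $n$, with probability tending to 1 as $m\to\infty$, all $m!$ orders generate at least $(1-\varepsilon)n$ times the expected number of final vertices. This includes orders chosen with full knowledge of the polyhedron.

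## 1. Introduction

### 1.1. *The Problem*

The Double Description Method [14] computes the vertices of

$$X=\{x\in\mathbb R^n\mid a_1^Tx\le1,\dots,a_m^Tx\le1\}.$$

It chooses a permutation $\pi$ and constructs, for $l=n,\dots,m$, the polyhedra

$$X_l^\pi=\{x\mid a_{\pi(1)}^Tx\le1,\dots,a_{\pi(l)}^Tx\le1\}.$$

The Beneath-Beyond Algorithm does the same for the facets of the convex hulls of the $a_i$. A vertex of any $X_l^\pi$ is called a *working vertex*. Each working vertex has to be computed, even if a later restriction cuts it off.

Borgwardt [4] analyzed the method for rotation-symmetric random data taken in their incoming order. For the uniform distribution on the sphere he found an *overproduction factor* of $n$: there are about $n$ working vertices per final vertex. He pointed out that a data-dependent order, such as that of Quickhull [3], might behave better, and that the resulting dependencies lay beyond his analysis. Newman [15] later gave a simpler running-time analysis on the sphere, again for the incoming order.

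Random orders are the standard choice in computational geometry [7]. Amenta et al. [1] showed that they can be biased without losing their theoretical optimality. Joswig [10] reports that permuting the input randomly seems in most cases to be better than sorting it.

Lower bounds valid for every order are known for specially constructed polytopes, by Avis et al. [2] and Bremner [5]. For random data we know of no such bound that gives an overproduction factor growing with the dimension. A lower bound on the size of arbitrary triangulations cannot provide one, because a simplicial polytope has a triangulation with fewer simplices than it has facets.

### 1.2. *The Task of This Paper*

We determine the overproduction factor of the best order, to leading order in $n$, under the following model.

**Sphere Model.** The vectors $a_1,\dots,a_m$ are independent and uniform on the unit sphere of $\mathbb R^n$.

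Let $\#(V)$ be the number of vertices of $X$, let $W(\pi)$ be the number of working vertices, and put $W_{\min}=\min_\pi W(\pi)$. For fixed $n$ and $m\to\infty$ it is known [6], [4] that

$$E_{m,n}(\#(V))\sim C(n)\,m,\qquad E_{m,n}(W(\mathrm{id}))=\sum_{l=n}^m\frac nl\,E_{l,n}(\#(V))\sim n\,C(n)\,m.\tag{1}$$

Here $C(n)$ is the mean number of simplices per point in a Poisson–Delaunay triangulation of $\mathbb R^{n-1}$ [8, Corollary 2 and Appendix A].

The lower bound is proved in two stages.

1. We first treat *key rules*, under which each point draws its insertion time independently from a distribution that depends only on its own position. The proof compares the number of deleted facets with a weighted volume gained by the hull. This is essentially hyperbolic volume, which Sleator et al. [20] used to bound the size of triangulations.
2. We then show that no order does noticeably better than the best key rule. The proof exchanges the given points, in small batches, for fresh random points. It adapts the conditioning argument of Montanari [13] and Raghavendra and Tan [16], the dense models of [9] and [17], and a counting argument in the spirit of Katz and Trevisan [11].

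Throughout, $d=n-1$. From Section 2 to Section 6.5, $d$ is large and asymptotic notation refers to $d\to\infty$. A quantity is *negligible* if it is at most $e^{-\Omega(d)}$. We use the Mecke formula for Poisson processes [12, Theorem 4.4].

### 1.3. *The Main Results*

**Theorem 1.** *For every $\varepsilon>0$ there is an $n_0$ such that, in the Sphere Model with fixed $n\ge n_0$,*

$$\lim_{m\to\infty}P\bigl(W(\pi)\ge(1-\varepsilon)\,n\,C(n)\,m\ \text{ for all permutations }\pi\bigr)=1.$$

By (1), the random order is therefore asymptotically optimal.

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $n$, the Sphere Model satisfies*

$$(1-\varepsilon)n\le\liminf_{m\to\infty}\frac{E_{m,n}(W_{\min})}{E_{m,n}(\#(V))}\le\limsup_{m\to\infty}\frac{E_{m,n}(W_{\min})}{E_{m,n}(\#(V))}\le n.$$

A *placing triangulation* is obtained by joining each inserted point to the facets that it deletes.

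**Theorem 3.** *Let $\varepsilon>0$, let $n$ be sufficiently large, and let $m$ be sufficiently large in terms of $n$ and $\varepsilon$. In the Sphere Model, the smallest placing triangulation of $\mathrm{Conv}(a_1,\dots,a_m)$ has on average at least $(1-\varepsilon)\,n\,E_{m,n}(\#(V))$ simplices.*

**Remark 1.** The factor $n$ is not optimal in every dimension. For $n=3$, repeatedly remove a vertex of degree at most 5 from the convex hull, and insert the points in the reverse order. This gives $W_{\min}\le5m$, whereas $nC(n)=6$.

## 2. The Algorithm in Local Coordinates

A set of $n$ inserted vectors determines a vertex exactly when the smaller cap cut off by their hyperplane contains no other inserted vector. Stereographic projection turns small caps into balls. Locally, then, the algorithm builds a Delaunay triangulation in $\mathbb R^d$. We work in these coordinates and return to the sphere in Section 6.6.

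Let $\kappa_d$ be the volume of the unit ball, and let $\mu$ be $d^4/\kappa_d$ times Lebesgue measure. A ball $B(c,r)$ has mass

$$v=d^4r^d.$$

Let $\mathbb T$ be the flat $d$-dimensional torus of side $e^d$. Its mass is $M=\mu(\mathbb T)=\exp(\Theta(d^2))$. Let $\mathcal P$ be a Poisson process on $\mathbb T$ with intensity $\mu$.

Write $\sigma$ for the uniform distribution on $S^{d-1}$, and $\Delta(u_0,\dots,u_d)$ for the volume of a simplex. For independent $U_i$ put

$$D=E_\sigma\Delta(U_0,\dots,U_d),\qquad D_2=E_\sigma\Delta(U_0,\dots,U_d)^2=\frac{n}{d!\,d^d}.$$

The Blaschke–Petkantschin formula for circumspheres [18, Theorem 7.3.1] states that, for $\varphi\ge0$,

$$\frac1{n!}\int\varphi\,\mathrm d\mu^n=C(n)\iint\frac{v^{d-1}}{(d-1)!}\,E_\sigma\Bigl[\varphi(c+rU_0,\dots,c+rU_d)\frac{\Delta}{D}\Bigr]\mathrm dv\,\mu(\mathrm dc),\qquad C(n)=\frac{\kappa_dD}{dD_2}.\tag{2}$$

Inserting the probability $e^{-v}$ of an empty ball shows that this is the constant in (1).

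We also need a moment bound. For $|y|\le1$ and integers $q\ge1$,

$$\bigl(E_\sigma\Delta(y,U_1,\dots,U_d)^{2q}\bigr)^{1/q}\le n(ed)^qD_2.\tag{3}$$

To see this, expand $d!\Delta$ into $n$ determinants of $d$ vectors. The modulus of each is stochastically at most $|\det(U_1,\dots,U_d)|$. The square of the latter is a product of independent $\mathrm{Beta}(j/2,(d-j)/2)$ variables, so its $q$th moment is at most $\prod_{j\le d}(j/d)^qe^{q^2/j}$. This gives (3).

Hölder's inequality and (3) with $q=2$ yield

$$D^2\ge D_2^3/E_\sigma\Delta^4\ge d^{-O(1)}D_2.\tag{4}$$

Since we seek a lower bound, we may count only well-shaped simplices. A simplex is **admissible** if

- its circumradius is at most 1,
- its volume is at least $D/d^5$, and
- its centroid is within $d^{-2/5}$ of its circumcenter.

A *configuration* $\xi$ is a finite multiset of points with insertion times. A simplex spanned by $n$ of its points is *created* if every other point in its closed circumball comes later than all its vertices. Put

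$$F(\xi)=\frac{\#(\text{created admissible simplices})}{C(n)}.$$

Ties will occur only between integer times. We break them by adding independent uniform variables from $[0,1]$, and we take the expectation of all counts.

A **key rule** assigns measurably to each $y\in\mathbb T$ an atomless distribution on a common interval $[0,t_{\max}]$. Each point draws its time independently from the distribution assigned to its position. The two stages of the proof are the following statements.

**Proposition 1.** *Uniformly over all key rules, $E\,F(\mathcal P)\ge(1-o(1))\,dM$.*

**Proposition 2.** *With probability $1-o(1)$, every order on $\mathcal P$ gives a value of $F$ that is at least the infimum of $E\,F(\mathcal P)$ over all key rules, minus $o(M)$.*

## 3. Deterministic Considerations

We split $F$ into local pieces that are bounded for every order. Put

$$K=\exp(d^{5/6}),\qquad p=d^{-1/10},\qquad B_c=B(c,1+d^{-1/5}).$$

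Then $\mu(B_c)\le\sqrt K$. Let $f_c(\xi)$ be the number of created admissible simplices with circumcenter in $B(c,d^{-1/5})$, divided by $C(n)\,\mu(B(c,d^{-1/5}))$. This depends only on the points in $B_c$, and

$$F(\xi)=\int_{\mathbb T}f_c(\xi)\,\mu(\mathrm dc).$$

For a function $\varphi$ of configurations, define

$$\hat\varphi(A)=(1-p)^{-|A|}\sum_{A'\subset A}(-p)^{|A\setminus A'|}\varphi(A').\tag{5}$$

If $A$ retains each point of $\xi$ independently with probability $1-p$, then $E\hat\varphi(A)=\varphi(\xi)$. If $\varphi$ depends only on the points in $B_c$, so does $\hat\varphi$. Both facts can be checked one point at a time.

**Lemma 1.** *For all configurations $\xi$, $\chi$ and $A$:*

(a) $0\le f_c(\xi)\le K\,|\xi\cap B_c|$.

(b) *The function $\varphi=f_c(\,\cdot+\chi)$ satisfies $|\hat\varphi(A)|\le(1-2p)^{-n}K\,|(A+\chi)\cap B_c|$.*

*Proof.* We may assume that ties have been broken.

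(a) A uniform point of an admissible simplex has mean square distance at most $1/d$ from the centroid. Hence every simplex counted by $f_c$ has at least half its volume in $B(c,d^{-1/5}+2d^{-2/5})$. Simplices with the same last vertex are Delaunay simplices at the same moment, so their interiors are disjoint. Comparing volumes, each last vertex contributes at most

$$2(1+2d^{-1/5})^d\,d^2D_2/D^2$$

to $f_c$. By (4) this is at most $K$.

(b) Call a point a *blocker* of a simplex if it prevents its creation. Consider a simplex with $i$ vertices in $A$, with $j$ blockers in $A$, and with no blocker in $\chi$. Its coefficient in $\hat\varphi(A)$ is $(1-p)^{-i}(-p')^j$, where $p'=p/(1-p)$.

If each point of $A$ is deleted independently with probability $p'$, the same simplex is created with probability $(1-p')^i(p')^j$. Since $(1-p)(1-p')=1-2p$, the claim follows from (a). $\square$

Note that $(1-2p)^{-n}$ and all fixed powers of $K$ are $e^{o(d)}$. Multiplication by them preserves negligibility.

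## 4. Random Simplices with a Bounded Vertex Density

Under a key rule, the points present on a circumsphere need not be uniformly distributed. So let $\nu$ be a distribution on $S^{d-1}$ with density $f\le L$ relative to $\sigma$, where $3\le L\le d^2$. Define

$$b=\sqrt d\,E_\nu U,\qquad T=d\,E_\nu UU^T-I,\qquad\Sigma=I+T-bb^T,$$

$$Q(y)=1+(\sqrt d\,y-b)^T\Sigma^{-1}(\sqrt d\,y-b).$$

The matrix $T$ has trace zero. The Cauchy–Binet formula gives

$$E_\nu\Delta(y,U_1,\dots,U_d)^2=\frac{Q(y)\det\Sigma}{d!\,d^d}.\tag{6}$$

For a function $g$ on the unit sphere of $\mathbb R^k$, let $S(g)$ be the uniform average of the matrix $g(U)\,(1,\sqrt kU)(1,\sqrt kU)^T$. Then $\det S(f)=\det\Sigma$, and $Q(y)$ is the quadratic form of $S(f)^{-1}$ evaluated at $(1,\sqrt d\,y)$. All matrix norms below are Hilbert–Schmidt norms.

**Lemma 2.**

(a) *For unit vectors $e$, the variable $\sqrt d\langle e,U\rangle$ is subgaussian under $\nu$ with parameter $O(\sqrt{\log L})$. Moreover $|b|^2+\|T\|=O(\log L)$.*

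(b) *The eigenvalues of $\Sigma$ are $\Omega(L^{-2})$, and $\det\Sigma\ge\exp(-O(\log^3L))$.*

(c) $e^{|b|^2/2}=O(L/\sqrt{\log L})$.

(d) *$Q(y)\det\Sigma=O(d)$ for $|y|\le1$.*

*Proof.* (a) A linear form ($j=1$) or a traceless quadratic form ($j=2$) satisfies $\|\varphi\|_{L^q(\sigma)}=O(q^{j/2})\|\varphi\|_{L^2(\sigma)}$, by comparison with Gaussian moments. Using the exponent $q+\log L$ gives

$$\|\varphi\|_{L^q(\nu)}=O\bigl((q+\log L)^{j/2}\bigr)\|\varphi\|_{L^2(\sigma)}.$$

Apply this to $\sqrt d\langle e,U\rangle$ and to $d\,U^TTU$.

(b) The density of $\sqrt d\langle e,U\rangle$ is $O(L)$, so its variance is $\Omega(L^{-2})$. Each eigenvalue $\lambda$ therefore satisfies $\log\lambda\ge\lambda-1-O(\log L)(\lambda-1)^2$. Sum these inequalities and use (a).

(c) Under $\sigma$, the density of $\sqrt d\langle e,U\rangle$ at $z$ is $O(e^{-(1-3/d)z^2/2})$. With $z_0^2=2\log L-\log\log L$ we obtain

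$$|b|\le z_0+L\,E_\sigma(\sqrt d\langle e,U\rangle-z_0)_+\le z_0+O(Le^{-z_0^2/2}/z_0^2)=z_0+O(1/z_0).$$

(d) Since $\operatorname{tr}\Sigma\le d$, we have $\det\Sigma\le1$, and every product of $d-1$ eigenvalues is at most 3. $\square$

The next lemma locates a random point of a random simplex.

**Lemma 3.** *Fix $\varepsilon>0$ and let $|y|\le1$. Let $(U_1,\dots,U_d)$ have law proportional to $\Delta(y,U_1,\dots,U_d)^2\,\nu^d$. Let $(w_0,\dots,w_d)$ be an independent Dirichlet vector with parameters $(1,1,\dots,1)$ or $(2,1,\dots,1)$, and put $Z=w_0y+\sum_{i\ge1}w_iU_i$. For large $d$, uniformly in $\nu$ and $y$,*

$$P\bigl(\bigl|\,d|Z|^2-2-|b|^2\bigr|>\varepsilon\bigr)\le d^{-2}.$$

*Proof.* Represent the $w_i$ by independent Gamma variables. Except with probability $O(d^{-3})$, we have $\max w_i\le(\log d)^2/d$ and $|d\sum w_i^2-2|\le\varepsilon/4$. Fix such weights.

First let the $U_i$ be independent with law $\nu$. Put $U_i'=U_i-E_\nu U$ and

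$$Z_j=w_0y+(1-w_0)E_\nu U+\sum_{i=1}^jw_iU_i'.$$

Then $Z_d=Z$, $d|Z_0|^2=|b|^2+o(1)$ and $|U_i'|^2=1+o(1)$. Also

$$|Z_j|^2=|Z_0|^2+\sum_{i=1}^jw_i^2|U_i'|^2+2\sum_{i=1}^jw_i\langle Z_{i-1},U_i'\rangle.$$

The last term is a martingale. Stop it when $d|Z_j|^2$ exceeds $\log^2d$. By Lemma 2(a), its increments are conditionally subgaussian with parameter $O(d^{-2}\log^4d)$. So it stays within $\varepsilon/(2d)$ of zero, except with probability $\exp(-\Omega(\varepsilon^2d/\log^8d))$. When it does, no stopping occurs and the required estimate holds.

Now consider the weighted law. Apply (3) with $q=\lceil\sqrt d\rceil$, at the cost of a factor $L^{d/q}$ for passing from $\sigma^d$ to $\nu^d$. Together with (6) and Lemma 2(b), this shows that the density of the weighted law has $L^2(\nu^d)$-norm $\exp(O(\sqrt d\log d))$. The Cauchy–Schwarz inequality finishes the proof. $\square$

Formula (2) involves the first moment of $\Delta$, for which there is no formula like (6). The following bound suffices.

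**Lemma 4.** *For fixed $L$, uniformly in $\nu$,*

$$E_\nu\Delta(U_0,\dots,U_d)\ge(1-o(1))\,D\,e^{|b|^2/2}\det\Sigma.$$

*Proof.* Let $H=\{x\mid\langle\theta,x\rangle=h\}$ be the hyperplane through $U_1,\dots,U_d$. Write $U_i=h\theta+\sqrt{1-h^2}\,U_i'$, and let $f_H$ be the restriction of $f$ to $H$, regarded as a function of $U'$.

By the spherical Blaschke–Petkantschin formula [8, Theorem 3], this substitution has Jacobian proportional to $(1-h^2)^{((d-1)^2-2)/2}\Delta(U_1',\dots,U_d')$. The volume of the full simplex supplies a second factor $\Delta(U_1',\dots,U_d')$. Cauchy–Binet therefore gives

$$\frac{E_\nu\Delta}{D}=E_{\theta,h}\left[\frac{E_\nu|\langle\theta,U\rangle-h|}{E_\sigma|\langle\theta,U\rangle-h|}\,\det S(f_H)\right].\tag{7}$$

Here $\theta$ is uniform, and $h$ is independent of $\theta$ with density proportional to $(1-h^2)^{(d^2-d-2)/2}E_\sigma|\langle\theta,U\rangle-h|$. In particular, $\alpha=hd$ tends in law to a standard normal variable.

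*The quotient in (7) tends to 1 in probability.* The shift $h$ is of order $1/d$, while the denominator is of order $d^{-1/2}$, so the shift may be ignored. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$. The kernel $\sqrt d\,|\langle\theta,U\rangle|$ has Hilbert–Schmidt norm 1, so its eigenvalue on $\mathcal H_j$ has square at most $1/\dim\mathcal H_j$. Hence $\sqrt d\,E_\nu|\langle\theta,U\rangle|$ has variance at most $L/d$, and its mean is the value for $\sigma$.

*High degrees hardly affect the determinant.* Decompose

$$f=1+\sqrt d\langle b,U\rangle+\tfrac{d+2}2\,U^TTU+g,$$

where $g$ contains the degrees $j\ge3$. Let $\Pi_l$ be the projection onto the space $\mathcal H_l'$ of harmonics of degree $l$ in $U'$.

Suppose for the moment that $h$ is distributed like a coordinate of a uniform point. The quadratic form $g\mapsto E\|\Pi_lg_H\|^2$ is rotation invariant. By Schur's lemma it is diagonal with respect to the $\mathcal H_j$ and scalar on each. For $j\ge l$, its trace on $\mathcal H_j$ is $\dim\mathcal H_l'$, as one sees in the standard basis of products of a function of $h$ with a harmonic in $U'$. So the scalar is $\dim\mathcal H_l'/\dim\mathcal H_j$.

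The actual density of $h$ is at most $O(\sqrt d)$ times the one just used. Consequently

$$E\|\Pi_lg_H\|^2=O(d^{\,l-5/2}),\qquad l=0,1,2.$$

Only these three degrees enter $S(g_H)$. Its trace is $d\,\Pi_0g_H$, and its norm is $O(\sqrt d\,|\Pi_0g_H|+\|\Pi_1g_H\|+\|\Pi_2g_H\|)$. Both tend to zero in probability.

*The low degrees are explicit.* Put $z=\sqrt d\,\theta$. Averaging the linear and quadratic terms over $U'$ gives

$$\operatorname{tr}(S(f_H)-I)=\alpha\langle b,z\rangle-\tfrac12z^TTz+o_P(1).$$

Extend $S(f_H)$ by a diagonal entry 1 in the direction $\theta$. Since $\langle b,\theta\rangle$ and $|T\theta|$ tend to zero in probability, so does $\|S(f_H)-S(f)\|$.

The regularized determinant $e^{-\operatorname{tr}(S-I)}\det S$ is Lipschitz on sets where $\|S-I\|$ is bounded, with a constant independent of the dimension [19, Theorem 9.2]. Also $\operatorname{tr}(S(f)-I)=0$, and $\det\Sigma$ is bounded away from zero. It follows that

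$$\det S(f_H)=\det\Sigma\cdot\exp\bigl(\alpha\langle b,z\rangle-\tfrac12z^TTz+o_P(1)\bigr).$$

Take any sequence of dimensions and distributions. The pair $(\langle b,z\rangle,z^TTz)$ has bounded fourth moments. Along a subsequence it converges in law to some $(Y_1,Y_2)$ with $EY_1^2=\lim|b|^2$ and $EY_2=0$. Along this subsequence, (7), Fatou's lemma and Jensen's inequality give

$$\liminf\frac{E_\nu\Delta}{D\det\Sigma}\ge Ee^{(Y_1^2-Y_2)/2}\ge e^{\lim|b|^2/2}.\qquad\square$$

## 5. Expected Number of Working Vertices Under a Key Rule

This section proves Proposition 1. We extend the key rule periodically and use a Poisson process on all of $\mathbb R^d$. Expected counts of admissible simplices per period are the same as on $\mathbb T$. Centers $c$ always range over one period.

### 5.1. *Present and Deleted Simplices*

Declare each point *early*, independently with probability $d^{-2}$, and let the early points be present from the start. The Delaunay triangulation then covers $\mathbb R^d$ at all times, and it changes only finitely often in each bounded set. A simplex without early vertices that is created now is also created under the original rule.

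Let $p_t(y)\in[d^{-2},1]$ be the probability that a point at $y$ is present at time $t$. For a ball $B=B(c,r)$ and a time $t$, put

$$u=\int_Bp_t\,\mathrm d\mu,\qquad a=E_\sigma\,p_t(c+rU).$$

Let $\nu$ have density $f=p_t(c+r\,\cdot)/a$. This density is at most $1/a\le d^2$. The symbols $b$, $\Sigma$ and $Q$ refer to this $\nu$. Let $a'$ and $\nu'$ be defined in the same way from $p_t-d^{-2}$.

Consider admissible simplices without early vertices, and measure their densities relative to $C(n)\,\mathrm dv\,\mu(\mathrm dc)$. Let $\beta(B)$ be the density of those that are ever created. By (2), those present at time $t$ have density

$$A(B,t)=\frac{v^{d-1}}{(d-1)!}\,e^{-u}(a')^n\,\frac{E_{\nu'}[\Delta\,1_{\rm admissible}]}D.$$

A present simplex has been created, and it is deleted at most once. The Mecke formula gives

$$A(B,t)\le\beta(B),\qquad\int_B\int A(B,t)\,\mathrm dp_t(y)\,\mu(\mathrm dy)\le\beta(B),\qquad\iint\beta\,\mathrm dv\,\mu(\mathrm dc)\le EF.\tag{8}$$

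Here $\mathrm dp_t(y)$ denotes integration over $t$.

Suppose that $1\le v\le d^4$ and $a\ge a_0$ for a constant $a_0>0$. We claim that

$$A(B,t)\ge(1-o(1))\,\frac{v^{d-1}}{(d-1)!}\,e^{-u}a^n\,e^{|b|^2/2}\det\Sigma.\tag{9}$$

First, the indicator can be dropped. Simplices that violate the volume condition have $\Delta\le D/d$. Under $\sigma^n$, each linear functional of the centroid with a unit coefficient vector is subgaussian with parameter $O(1/d)$. A net of $5^d$ directions shows that the centroid condition fails with probability $\exp(-\Omega(d^{6/5}))$. Passing to $\nu'$ costs a factor $e^{O(d)}$. By Cauchy–Schwarz and (4), inadmissible simplices thus contribute $o(D)$ to $E_{\nu'}\Delta$.

Now apply Lemma 4 to $\nu'$. We have $\nu=(1-\gamma)\nu'+\gamma\sigma$ with $\gamma=O(d^{-2})$. Hence $(a'/a)^n\to1$ and $|b'|\ge|b|$. The matrix $S$ belonging to $\nu'$ has eigenvalues bounded away from zero, so $\det\Sigma\le(1+O(\gamma))^n\det\Sigma'$. This proves (9).

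### 5.2. *The Volume Swept by the Hull*

Lift each point $x$ to $(x,|x|^2)$. The lower convex hull at time $t$ is the graph of $|x|^2+h_t(x)$. On a Delaunay simplex with circumball $B(c,r)$ we have $h_t(x)=r^2-|x-c|^2$. The heights decrease from $h_0$ to a final function $h_\infty$.

Define a measure on the tuples $(c,v,y,t)$ with $y\in B(c,r)$ by

$$\mathrm d\mathfrak m=e^{-u}\,\frac{(av)^d}{d!}\cdot\frac{Q(y')\det\Sigma}{n}\cdot\frac{2r^2}{vd}\;\mathrm dp_t(y)\,\mu(\mathrm dy)\,\mathrm dv\,\mu(\mathrm dc),\qquad y'=\frac{y-c}r.\tag{10}$$

Given such a tuple, draw $Z$ as in Lemma 3, using $y'$ and the parameters $(2,1,\dots,1)$.

**Lemma 5.** *For measurable $\psi\ge0$,*

$$E\int_{\mathbb T}\int_{h_\infty(x)}^{h_0(x)}\psi(s)\,\mathrm ds\,\mu(\mathrm dx)=\int E\,\psi\bigl(r^2(1-|Z|^2)\bigr)\,\mathrm d\mathfrak m.\tag{11}$$

*Proof.* When $y$ arrives, lower the point $(y,|y|^2+\alpha)$ continuously from the old hull to $\alpha=0$. The facets containing the moving point sweep the region between the old and the new hull exactly once.

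Such a facet is spanned by the moving point and $d$ present points $x_1,\dots,x_d$. It occurs exactly when the ball through the $x_i$ with $r^2-|y-c|^2=\alpha$ is empty, which has probability $e^{-u}$. Over the position $c+rZ$, the facet has height $r^2(1-|Z|^2)$ above the paraboloid. It sinks there at a speed equal to the barycentric coordinate of $y$. So it sweeps the volume $r^d\Delta\,\mathrm d\alpha/n$, where $\Delta=\Delta(y',U_1,\dots,U_d)$ and $x_i=c+rU_i$. The barycentric coordinates of the swept point have the stated Dirichlet law.

The hyperplane of the facet is determined by its $n$ heights over $y,x_1,\dots,x_d$. The map from $(c,r^2)$ to these heights has Jacobian $2^dd!\,r^d\Delta$. In polar coordinates about $c$, the measure $\mu$ is $\frac{vd}{2r^2}\,\mathrm d(r^2)\,\sigma(\mathrm dU)$. Therefore

$$\mu^d(\mathrm dx)\,\mathrm d\alpha=d!\,(vd/r)^d\,\Delta\;\sigma^d(\mathrm dU)\,\mathrm d(r^2)\,\mathrm dc.$$

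Apply the Mecke formula to $y$ and the unordered set $\{x_1,\dots,x_d\}$, and evaluate $E_\nu\Delta^2$ by (6). Since $\mathrm d(r^2)=\frac{2r^2}{vd}\mathrm dv$, the result is (10). By periodicity, restricting $x$ to one period gives the same expectation as restricting $c$. $\square$

The same proof applies to the intensity $\kappa\mu$, for any $\kappa>0$. Taking $\psi=1_{[0,1]}$ then gives

$$\int_{r\le1}\kappa^ne^{-(\kappa-1)u}\,\mathrm d\mathfrak m\le M.\tag{12}$$

### 5.3. *Proof of Proposition 1*

Fix a small $\varepsilon>0$. Express a height $s$ through $Y=d^4s^{d/2}$, and choose

$$\psi=\begin{cases}1/Y&\text{for }(1+\varepsilon)d/e\le Y\le d/\varepsilon,\\0&\text{otherwise.}\end{cases}$$

*The left side of (11).* Consider a Poisson process of intensity $\kappa\mu$ and the Delaunay simplex containing a fixed point $x$. By (2), $\kappa v$ has the $\mathrm{Gamma}(n)$ distribution, the shape has law proportional to $\Delta^2\sigma^n$, and $x$ is uniform in the simplex. By Lemma 3, the height over $x$ satisfies $Y=(1+o_P(1))\,d/(e\kappa)$.

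Take $\kappa=1$ for $h_\infty$ and $\kappa=d^{-2}$ for $h_0$. With probability $1-o(1)$, the whole support of $\psi$ is swept over $x$. On this support $s=1-o(1)$, and $\mathrm ds=\frac{2s}{Yd}\,\mathrm dY$. So the left side is at least

$$(1-O(\varepsilon))\,\frac{2eM}{d^2}.\tag{13}$$

*The right side of (11).* Since $\psi\le e/d$, we may discard sets of mass $o(M/d)$. We discard the following four, using Lemma 2(d) in (i) and (iii).

(i) The set $v>d^4$. Here $u\ge v/d^2$, so the mass is $O(M/d)\int_{d^4}^\infty r^2v^de^{-v/d^2}\,\mathrm dv/d!=o(M/d)$. From now on $r\le1$.

(ii) The set $u\le(1-\varepsilon)d$. By (12) with $\kappa=1+\varepsilon$, its mass is at most $e^{-\varepsilon^2d/2}M$.

(iii) The remaining set with $av\le(1-2\varepsilon)d$. There $e^{-u}(av)^d/d!\le e^{-\varepsilon d}$.

(iv) The set where $Y=v(1-|Z|^2)^{d/2}$ differs from $ve^{-1-|b|^2/2}$ by more than a factor $e^\varepsilon$. By Lemma 3 and (12) with $\kappa=1$, its mass is at most $M/d^2$.

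On what remains,

$$\frac1Y\le(1+O(\varepsilon))\,\frac ed\,a\,e^{|b|^2/2}.\tag{14}$$

If $\psi\ne0$, this forces $ae^{|b|^2/2}\ge\varepsilon/4$. Lemma 2(c) then gives $a\ge a_0$ for a constant $a_0=a_0(\varepsilon)>0$. Also $v\ge av\ge1$, so (9) applies. Combining (9), (10) and (14), the remaining part of the right side is at most

$$(1+O(\varepsilon))\,\frac{2e}{d^3}\int_{a\ge a_0,\ r\le1}\frac{Q(y')}n\,A(B,t)\;\mathrm dp_t(y)\,\mu(\mathrm dy)\,\mathrm dv\,\mu(\mathrm dc).\tag{15}$$

We still have to remove the factor $Q/n$. Fix $B$, and let $t_j$ be the first time at which $a=a_0(1+\varepsilon)^j$. There are $O_\varepsilon(1)$ such times. By Lemma 2, at time $t_j$ only $O_\varepsilon(1)$ eigenvalues of $\Sigma^{-1}$ exceed $1+\varepsilon$, and all its eigenvalues are $O_\varepsilon(1)$.

The projection of a uniform point of the unit ball onto a subspace of bounded dimension exceeds a given positive constant only with exponentially small probability. So $Q(y')\le(1+2\varepsilon)n$ at all the times $t_j$, unless $y$ lies in an exceptional subset of $B$ of mass $e^{-\Omega_\varepsilon(d)}$.

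The matrix $aS(f)$ increases with $t$, so $Q/a$ decreases. Outside the exceptional set we therefore have $Q(y')\le(1+O(\varepsilon))n$ at all times with $a\ge a_0$. On the exceptional set we use $Q/n=O_\varepsilon(1)$ and $A\le\beta$. By (8), expression (15) is at most $(1+O(\varepsilon))\,2e\,EF/d^3$.

Comparison with (13) gives $EF\ge(1-O(\varepsilon))\,dM$. No estimate depended on the key rule. $\square$

## 6. The Complexity Under an Arbitrary Order

We now prove Proposition 2, and then the theorems.

### 6.1. *Discretization of Positions and Times*

Round the coordinates down to a grid $\Gamma$ with $J=\lceil\exp(d^4)\rceil$ values per coordinate. Admissibility and membership in circumballs are decided by the signs of polynomials of degree $O(d)$, each involving at most $d+2$ points. Allowing for translates on the torus, the expected number of these polynomials is $\exp(O(d^3))$.

Round one coordinate at a time. A sign changes only if the grid interval of that coordinate contains a root of a nonzero univariate polynomial, and this has probability $O(d/J)$. So, except with probability $\exp(-d^4/2)$, rounding leaves $F$ unchanged for all assignments of times. As $F\le K^2|\mathcal P|$, expectations change by $o(M)$.

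We may thus assume that $\mathcal P$ has intensity $\mu_\Gamma$, the uniform measure of mass $M$ on $\Gamma$. The centers $c$ still range over $\mathbb T$. Define the overlap

$$w(y,z)=\mu\{c\mid y,z\in B_c\},$$

and put $\delta=0.9^d$. Let $R$ be the radius of $B_c$. If $|y-z|\ge\sqrt{4/5}\,R$, then $B_y\cap B_z$ lies in a ball of radius $\sqrt{4/5}\,R$, so $w(y,z)\le(4/5)^{d/2}\sqrt K$. The points $z$ closer to $y$ have $\mu_\Gamma$-mass at most $2(4/5)^{d/2}\sqrt K$. Hence

$$\int w(y,z)\,\mu_\Gamma(\mathrm dz)\le K^2,\qquad\int w(y,z)^2\,\mu_\Gamma(\mathrm dz)\le\delta/d.\tag{16}$$

Every $B_c$ lies in a ball of mass $O(\sqrt K)$ about a grid point, and $\log|\Gamma|=O(d^5)$. A Poisson process of intensity at most $2\mu_\Gamma$ therefore has at most $K$ points in every $B_c$, except with probability $e^{-K/2}$. So with probability $1-o(1)$,

$$\bigl||\mathcal P|-M\bigr|\le K^{-4}M,\qquad\max_c|\mathcal P\cap B_c|\le K,\qquad\sum_{y\ne z\in\mathcal P}w(y,z)^2\le\delta M.\tag{17}$$

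All further statements about $\mathcal P$ are made on this event. In particular, $\sum_{z\in\mathcal P}w(y,z)\le K^2$ for every $y$.

Call a family **small** if it does not depend on $\mathcal P$ and the logarithm of its size is a negligible multiple of $M$. Let $\Lambda=\{0,\dots,\lfloor K^6\rfloor-1\}$ be a set of labels. A *timetable* is a map $\ell:\Gamma\times\Lambda\to\mathbb N_0$. It converts labelled points into points with times.

**Lemma 6.** *There is a small family of timetables with the following property. Every order on $\mathcal P$ can be replaced by a labelling of $\mathcal P$ and a timetable from the family, in such a way that $F$ changes by at most $3M/K$.*

*Proof.* Let $t(y)$ be the rank of $y$. Choose a sample $\mathcal R\subset\mathcal P$ by retaining each point with probability $\sqrt\delta$, and put

$$H_y(t)=\delta^{-1/2}\sum_{z\in\mathcal R,\ t(z)\le t}w(y,z).$$

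For $y\in\mathcal P\setminus\mathcal R$, let $e_y$ be the maximal deviation of $H_y(t)$ from $\sum_{z\in\mathcal P-y,\ t(z)\le t}w(y,z)$. Doob's inequality and (17) give $E\sum e_y^2\le4\sqrt\delta M$. So we can fix a sample with $|\mathcal R|\le8\sqrt\delta M$ and $\sum e_y^2\le16\sqrt\delta M$.

Let $\ell(y,j)$ be the least integer $t\ge0$ with $H_y(t)\ge jK^{-3}$, or 0 if there is none. This timetable is determined by the positions and ranks in $\mathcal R$. The possible timetables therefore form a small family.

Give label 0 to the points of $\mathcal R$ and to the points with $e_y>1$. The pairs involving these points have a total overlap that is a negligible multiple of $M$. Give every other point the label $\lfloor K^3H_y(t(y))\rfloor$. Its new time $t'(y)$ is then at most $t(y)$.

Suppose that two of these other points satisfy $t(z)<t(y)$ but $t'(z)\ge t'(y)$. Then $t'(y)\le t(z)<t(y)$. For fixed $y$, such points $z$ have total overlap at most $K^{-3}+2e_y+\max_{z\ne y}w(y,z)$ with $y$.

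Summing over $y$, the pairs whose strict order is lost have total overlap at most $3K^{-3}M$. So $f_c$ changes only on a set of centers of at most this mass. Finally, $0\le f_c\le K^2$. $\square$

From now on, configurations consist of labelled points, and $F$ is evaluated with a timetable from this family. All statements hold simultaneously for all these timetables.

### 6.2. *The Effect of One Additional Point*

Let $\bar\mu$ be the product of $\mu_\Gamma$ with counting measure on $\Lambda$. Its mass is at most $K^6M$. We consider configurations $\xi$ with at most $K$ points in each $B_c$, and measures $\lambda$ on $\Gamma\times\Lambda$ whose marginal on $\Gamma$ is at most $2\mu_\Gamma$. With $\Pi_\lambda$ a Poisson process of intensity $\lambda$, put

$$\Phi(\xi,\lambda)=E\,F(\xi+\Pi_\lambda),\qquad G_{\xi,\lambda}(x)=\Phi(\xi+x,\lambda)-\Phi(\xi,\lambda).$$

By Lemma 1(a), $|G_{\xi,\lambda}|\le K^3$. Likewise, the second difference of $\Phi$ with respect to two points at $y$ and $z$ has modulus at most $4K^2w(y,z)$. The derivative of $\Phi$ with respect to $\lambda$, in a direction $\lambda'$, is $\int G_{\xi,\lambda}\,\mathrm d\lambda'$.

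**Lemma 7.** *There is a small family $\mathcal N$ of functions bounded by $K^3$ such that every $G_{\xi,\lambda}$ has an approximant $g\in\mathcal N$ with*

$$\|G_{\xi,\lambda}-g\|^2_{L^2(\bar\mu)}\le\delta^{1/10}M.$$

*Proof.* It suffices to treat one timetable. Replace the expectation over $\Pi_\lambda$ by an average over $k=\lceil\delta^{-1/4}\rceil$ independent copies. For some choice of the copies, the squared error is at most $K^{O(1)}M/k$ and no copy has more than $K$ points in any $B_c$.

The resulting function has the form $G=\int g_c\,\mu(\mathrm dc)$, where $|g_c|\le3K^2$ and $g_c$ vanishes outside $B_c\times\Lambda$. The function $g_c$ is determined by the restriction $X_c$ of the $k$ configurations to $B_c$. This restriction takes at most $\exp(kK^2)$ values.

Among all functions of this form, choose a maximal set $\mathcal S$ with pairwise squared distances greater than $\delta^{1/9}M$. It suffices to show that $\mathcal S$ is small. Fix underlying configurations for each member, and let $G$ be uniform in $\mathcal S$.

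Let $c,c',c_1,c_2,\dots$ be independent and uniform in $\mathbb T$, and put $s=\lceil\sqrt\delta M\rceil$. By the chain rule for mutual information, some $j<s$ satisfies

$$E\,I(X_c;X_{c'}\mid\mathcal X)\le kK^2/s,\qquad\mathcal X=(X_{c_1},\dots,X_{c_j}).$$

By Pinsker's inequality, the conditional covariance of $g_c(x)$ and $g_{c'}(x)$ is on average at most $K^{O(1)}$ times the square root of this information. It vanishes unless the position of $x$ lies in $B_c\cap B_{c'}$. Moreover, (16) gives

$$E\,\mu_\Gamma(B_c\cap B_{c'})^2=M^{-2}\iint w^2\,\mathrm d\mu_\Gamma\,\mathrm d\mu_\Gamma\le\delta/M.$$

The Cauchy–Schwarz inequality now yields

$$E\,\|G-E(G\mid\mathcal X)\|^2\le K^{O(1)}M^2\,(\delta/M)^{1/2}(k/s)^{1/2}\le K^{O(1)}\delta^{1/8}M.$$

Fix $c_1,\dots,c_j$ for which this bound holds. Two copies of $G$ that are conditionally independent given $\mathcal X$ then coincide with probability at least $1/2$, because $\mathcal S$ is separated. That probability equals the number of values of $\mathcal X$ divided by $|\mathcal S|$. Hence $|\mathcal S|\le2\exp(skK^2)$, and $\mathcal S$ is small. $\square$

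Enlarge $\mathcal N$ so that it contains the constant 1 and is closed under changes of sign. For signed measures put

$$\|\lambda\|_*=\max_{g\in\mathcal N}\int g\,\mathrm d\lambda.$$

Configurations are regarded as counting measures. Set

$$\eta=K^{-4},\qquad\zeta=K^{-25}.$$

Integrating the derivative of $\Phi$ along the segment from $\lambda$ to $\lambda'$ and using Lemma 7, we obtain

$$|\Phi(\xi,\lambda)-\Phi(\xi,\lambda')|\le\|\lambda-\lambda'\|_*+\zeta M.\tag{18}$$

### 6.3. *Intensities That Imitate a Subset*

**Lemma 8.** *There is a small family $\mathcal M$ of measures with marginal at most $\mu_\Gamma$ such that, with probability $1-o(1)$, every labelled subset $A$ of $\mathcal P$ has a model $\lambda_A\in\mathcal M$ with $\|A-\lambda_A\|_*\le\zeta M$. We may take $\lambda_\emptyset=0$.*

*Proof.* We use projected gradient steps, as in [21]. Put $k=\lceil K^{80}\rceil$ and $\mathcal C=\{q\in\mathbb R^\Lambda\mid q\ge0,\ \sum_jq_j\le1\}$. Start with $q_1(y)=0$, and let $\lambda_i$ have density $q_i$ relative to $\bar\mu$.

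If $\lambda_i$ is not a model of $A$, choose $g_i\in\mathcal N$ with $\int g_i\,\mathrm d(A-\lambda_i)>\zeta M$. Let $q_{i+1}(y)$ be the point of $\mathcal C$ nearest to $q_i(y)+k^{-1/2}g_i(y,\cdot)$. The measures obtainable in at most $k$ steps form a small family $\mathcal M$.

Suppose that the procedure makes $k$ steps. For any $q\in\mathcal C$, expand $|q_{i+1}(y)-q|^2$ and sum over $i$. Since projection does not increase distances,

$$\frac1k\sum_{i=1}^k\langle g_i(y,\cdot),\,q-q_i(y)\rangle\le K^{12}k^{-1/2}\le\zeta/2.$$

Consequently, the function $\varphi(y)=\max\bigl(0,\max_j\frac1k\sum_ig_i(y,j)\bigr)$ satisfies

$$\sum_{y\in\mathcal P}\varphi(y)>\int\varphi\,\mathrm d\mu_\Gamma+\zeta M/2.$$

For fixed $\varphi$, this has probability $\exp(-\Omega(\zeta^2M/K^6))$ by Bernstein's inequality. The possible functions $\varphi$ form a small family, so a union bound applies. $\square$

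### 6.4. *The Effect of Removing a Given Point*

Lemma 7 controls the effect of a fresh point. It says nothing about the points of $\mathcal P$ themselves, to which the order may have been adapted. The next lemma supplies this information for half of them.

**Lemma 9.** *With probability $1-o(1)$, the following holds for all $\lambda\in\mathcal M$ and all labelled subsets $\xi$ of $\mathcal P$ with $|\xi|\ge\eta M$. If $g$ is the approximant of $G_{\xi,\lambda}$, then at least half of the points $x\in\xi$ satisfy*

$$|G_{\xi-x,\lambda}(x)-g(x)|\le\eta.\tag{19}$$

*Proof.* Suppose that this fails for some $\xi$ with $N$ points. We show that one part of $\mathcal P$ then predicts the positions of another part with improbable accuracy.

Let $A$ retain each point of $\xi$ with probability $1-p$. Let $\hat G_A(x)$ be the transform (5) of the function $A\mapsto G_{A,\lambda}(x)$. Its mean is $G_{\xi,\lambda}(x)$. For $x\in\xi$, its mean conditional on $x\notin A$ is $G_{\xi-x,\lambda}(x)$.

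Let $y$ be the position of $x$. Then $\hat G_A(x)$ is an integral over the centers $c$ with $y\in B_c$. By Lemma 1(b), the integrands are bounded by $e^{o(d)}$. Two of them are independent unless their balls share a point of $\xi$. Hence

$$\operatorname{Var}\hat G_A(x)\le e^{o(d)}\sum_{z\in\xi}w(y,z)^2.\tag{20}$$

Conditional on $x\notin A$, the same bound holds without the term $z=x$.

Define

$$\mathcal B(A)=\{x\in\Gamma\times\Lambda\mid|\hat G_A(x)-g(x)|>\eta/2\}.$$

By (16), (20) and Lemma 7, there is a negligible $\delta'$, the same for all $\xi$, with $E\,\bar\mu(\mathcal B(A))\le(\delta')^2M$. So $\bar\mu(\mathcal B(A))\le\delta'M$, except with probability $\delta'$.

On the other hand, apply Chebyshev's inequality to each point that violates (19). By (17) and the conditional form of (20), the expected number of points of $\xi\setminus A$ in $\mathcal B(A)$ is at least $pN/2$, minus a negligible multiple of $M$. So there is an $A$ with

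$$|A|\le N,\qquad\bar\mu(\mathcal B(A))\le\delta'M,\qquad|(\xi\setminus A)\cap\mathcal B(A)|\ge j:=\lceil pN/4\rceil.$$

The set $\mathcal B(A)$ is determined by $A$, $\lambda$, $g$ and the timetable. Fix the last three, and also $N$ and $|A|$. By the Mecke formula, the expected number of labelled subsets $A$ with $\bar\mu(\mathcal B(A))\le\delta'M$, together with $j$ further labelled points of $\mathcal P$ in $\mathcal B(A)$, is at most

$$\frac{(K^6M)^{|A|}}{|A|!}\cdot\frac{(\delta'M)^j}{j!}\le\Bigl(\frac{eK^6}\eta\Bigr)^N\Bigl(\frac{4e\delta'}{p\eta}\Bigr)^{pN/4}\le\exp\bigl(N(O(d^{5/6})-\Omega(d^{9/10}))\bigr)\le e^{-\eta M}.$$

The fixed data range over a small family, so a union bound finishes the proof. $\square$

### 6.5. *Proof of Proposition 2*

Assume that the conclusions of Lemmas 8 and 9 hold. Given an order, let $\omega$ be the labelling of $\mathcal P$ from Lemma 6. For $A\subset\omega$ put

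$$\Psi(A)=\Phi(\omega-A,\lambda_A).$$

This is the expected count after $A$ has been exchanged for fresh points. In particular, $\Psi(\emptyset)=F(\omega)$. Choose an inclusion-maximal $A$ with

$$\Psi(A)\le F(\omega)+2\eta|A|.\tag{21}$$

We claim that $\xi=\omega-A$ has fewer than $\eta M$ points.

Suppose not, and let $S$ be the set of points of $\xi$ that satisfy (19) for $\lambda=\lambda_A$. By Lemma 9, $|S|\ge\eta M/2$. Let $S_\tau$ retain each point of $S$ with probability $\tau$, and put

$$\varphi(\tau)=E\,\Phi(\xi-S_\tau,\ \lambda_A+\tau\lambda_S).$$

Lemmas 7 and 8 and inequality (19) give

$$\varphi'(0)=\int G_{\xi,\lambda_A}\,\mathrm d\lambda_S-\sum_{x\in S}G_{\xi-x,\lambda_A}(x)\le\eta|S|+2\zeta M.$$

The second derivative consists of sums and integrals of second differences. By (16) and (17), $|\varphi''|\le K^5M$.

Since $\mathcal N$ is small, Hoeffding's inequality gives $E\|S_\tau-\tau S\|_*\le\zeta M$. Hence

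$$E\|\lambda_{A+S_\tau}-\lambda_A-\tau\lambda_S\|_*\le4\zeta M.$$

Take $\tau=K^{-15}$ and apply (18). We obtain

$$E\,\Psi(A+S_\tau)\le\Psi(A)+\tau\eta|S|+\tau^2K^5M+7\zeta M<\Psi(A)+2\eta\,E|S_\tau|,$$

because $\tau\eta|S|\ge K^{-23}M/2>8K^{-25}M$. So some outcome satisfies $\Psi(A+S_\tau)<\Psi(A)+2\eta|S_\tau|$. This outcome is nonempty, which contradicts the maximality of $A$ and proves the claim.

Now delete the remaining points of $\xi$. This changes $\Phi$ by at most $K^3\eta M$. Since $1\in\mathcal N$, the measure $\lambda_A$ has mass at least $M-3\eta M$. Enlarge it to a measure $\lambda$ with marginal exactly $\mu_\Gamma$, at a cost of at most $3K^3\eta M$. By (21),

$$\Phi(\emptyset,\lambda)\le F(\omega)+O(M/K).$$

The left side is the expectation of $F$ under a key rule. Each point draws a label from $\lambda$ conditioned on its position, looks up its time in the timetable, and adds a uniform variable from $[0,1]$. Together with Lemma 6 and the rounding estimate, this proves the proposition. $\square$

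### 6.6. *Return to the Sphere*

*Proof of Theorem 1.* Fix $\varepsilon>0$, and cut $\mathbb T$ open into a cube. We discard the admissible simplices whose circumballs meet the boundary. For every order, their contribution to $F$ is at most $K\int|\mathcal P\cap B_c|\,\mu(\mathrm dc)$, taken over the centers within distance 2 of the boundary. This bound has expectation at most $4de^{-d}K^2M=o(M)$.

Call a point set in the cube *good* if every order creates at least $(1-\varepsilon)nC(n)M$ simplices whose circumballs lie in the cube. By Propositions 1 and 2, for large $n$ the Poisson process is good with a probability $P_n\ge1-\varepsilon$. Fix such an $n$ and let $m\to\infty$.

Map the cube onto a window in the sphere by a scaled inverse stereographic projection centered at a pole. Choose the scale so that the window has probability $M/m$. For any rotation $\rho$, the vectors $a_i$ in the rotated window, pulled back to the cube, converge in total variation to the Poisson process.

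Two independently rotated windows are disjoint with probability tending to 1, and their contents then converge to independent processes. By Chebyshev's inequality, the Haar measure of the set of rotations with a good window tends to $P_n$ in probability.

For any $\pi$, each simplex counted in a window corresponds to a working vertex. A given working vertex is counted for a set of rotations of measure at most $M/m$, since the window must contain its restriction vectors. Averaging over $\rho$ gives

$$W_{\min}\cdot\frac Mm\ge(P_n-o_P(1))\,(1-\varepsilon)\,nC(n)M.$$

As $\varepsilon$ was arbitrary, the theorem follows. $\square$

*Proof of Theorems 2 and 3.* Theorem 2 follows from Theorem 1 and (1).

For Theorem 3, note that every deleted working vertex, except possibly the vertex of $X_n^\pi$, corresponds to a deleted facet of a full-dimensional intermediate hull. The placing triangulation has one simplex for each deleted facet, plus the initial simplex. So it has at least $W(\pi)-\#(V)$ simplices. Now apply Theorem 2 with a smaller $\varepsilon$. $\square$

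## 7. Conclusions

For uniform data on a high-dimensional sphere, with $m$ large relative to $n$, the overproduction factor $n$ found in [4] is a property of incremental construction itself. Sorting by coordinates, preferring deep cuts, and searching through all permutations can each save at most a share of the working vertices that tends to zero as $n$ grows.

The result has three limits.

- It counts working vertices. Two orders with the same count may still differ in the cost of locating the vertices that a new restriction cuts off.
- It takes $m\to\infty$ first, and the proof gives no useful value of $n_0$. Remark 1 shows that a saving is possible in dimension 3.
- It concerns the sphere only. For the other rotation-symmetric distributions of [4], the norm of a restriction vector indicates how likely that restriction is to survive. We have not determined the optimal overproduction factor for those distributions.

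## References

1. Amenta, N., Choi, S., and Rote, G.: Incremental Constructions con BRIO, in *Proceedings of the 19th Annual Symposium on Computational Geometry*, pp. 211–219, 2003.
2. Avis, D., Bremner, D., and Seidel, R.: How Good are Convex Hull Algorithms? *Computational Geometry* **7**, 265–301, 1997.
3. Barber, C.B., Dobkin, D.P., and Huhdanpaa, H.: The Quickhull Algorithm for Convex Hulls, *ACM Transactions on Mathematical Software* **22**, 469–483, 1996.
4. Borgwardt, K.H.: Average-Case Analysis of the Double Description Method and the Beneath-Beyond Algorithm, *Discrete & Computational Geometry* **37**, 175–204, 2007.
5. Bremner, D.: Incremental Convex Hull Algorithms Are Not Output Sensitive, *Discrete & Computational Geometry* **21**, 57–68, 1999.
6. Buchta, C., Müller, J., and Tichy, R.F.: Stochastical Approximation of Convex Bodies, *Mathematische Annalen* **271**, 225–235, 1985.
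7. Clarkson, K.L., and Shor, P.W.: Applications of Random Sampling in Computational Geometry, II, *Discrete & Computational Geometry* **4**, 387–421, 1989.
8. Edelsbrunner, H., and Nikitenko, A.: Random Inscribed Polytopes Have Similar Radius Functions as Poisson–Delaunay Mosaics, *Annals of Applied Probability* **28**, 3215–3238, 2018. Numbering as in arXiv:1705.02870.
9. Green, B., and Tao, T.: The Primes Contain Arbitrarily Long Arithmetic Progressions, *Annals of Mathematics* **167**, 481–547, 2008.
10. Joswig, M.: Beneath-and-Beyond Revisited, in *Algebra, Geometry, and Software Systems*, Springer-Verlag, Berlin, pp. 1–21, 2003.
11. Katz, J., and Trevisan, L.: On the Efficiency of Local Decoding Procedures for Error-Correcting Codes, in *Proceedings of the 32nd ACM Symposium on Theory of Computing*, pp. 80–86, 2000.
12. Last, G., and Penrose, M.: *Lectures on the Poisson Process*, Cambridge University Press, Cambridge, 2017.
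13. Montanari, A.: Estimating Random Variables from Random Sparse Observations, *European Transactions on Telecommunications* **19**, 385–403, 2008.
14. Motzkin, T.S., Raiffa, H., Thompson, G.L., and Thrall, R.M.: The Double Description Method, in *Contributions to the Theory of Games*, Vol. 2, Princeton University Press, Princeton, NJ, pp. 51–73, 1953.
15. Newman, A.: On the Complexity of Random Polytopes, arXiv:1904.10225, 2019.
16. Raghavendra, P., and Tan, N.: Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies, in *Proceedings of the 23rd ACM–SIAM Symposium on Discrete Algorithms*, pp. 373–387, 2012.
17. Reingold, O., Trevisan, L., Tulsiani, M., and Vadhan, S.: Dense Subsets of Pseudorandom Sets, in *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, pp. 76–85, 2008.
18. Schneider, R., and Weil, W.: *Stochastic and Integral Geometry*, Springer-Verlag, Berlin, 2008.
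19. Simon, B.: *Trace Ideals and Their Applications*, 2nd edn., American Mathematical Society, Providence, RI, 2005.
20. Sleator, D.D., Tarjan, R.E., and Thurston, W.P.: Rotation Distance, Triangulations, and Hyperbolic Geometry, *Journal of the American Mathematical Society* **1**, 647–681, 1988.
21. Zinkevich, M.: Online Convex Programming and Generalized Infinitesimal Gradient Ascent, in *Proceedings of the 20th International Conference on Machine Learning*, pp. 928–936, 2003.
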